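# The cost of sharing directions in the estimation of high-order derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rotationally symmetric Stein estimator samples an analytic function along random lines whose law does not depend on the derivative sought. Its variance stays bounded as the step size vanishes, but can grow like $11.66^p$ with the order $p$. We determine how far this growth can be reduced when one set of directions must serve every homogeneous operator of order $p$. Errors are measured against the Frobenius norms of the operator and of the derivative tensor. For even $p$ and $K$ directions drawn in advance, the minimax variance of unbiased estimators over complex-valued analytic functions tends to exactly $\binom{p}{p/2}/K$ as the dimension $d$ grows. For constant accuracy and $d\ge p^2$, the optimal number of directions drawn in advance is of order $2^p/\sqrt p$. If directions may depend on the exact directional derivatives already observed, the optimal number is $e^{p/e}\approx1.445^p$, up to factors polynomial in $p$. Estimating the Frobenius norm of the derivative tensor has this same adaptive complexity. The bounds on the number of directions have matching forms in every dimension $d\ge2$.

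## 1. Introduction

Physics-informed neural networks require derivatives of high order in many variables, for which nested automatic differentiation is expensive. Several methods avoid forming the derivative tensor. They use Gaussian smoothing [7], Hutchinson probes [9], random Taylor jets [17], or Waring decompositions [5].

Fang, Wang, Zeng and Zhou [4] recently introduced the rotationally symmetric Stein estimator (RSSE). It draws a real Gaussian direction, evaluates the function at $n\ge p$ points of a circle in the corresponding complex line, and applies a Hermite weight. Its bias is $O(\sigma^n)$, and its variance has a finite limit as the step size $\sigma$ vanishes. The directions do not depend on the multi-index, so one batch of function values serves all derivatives of order $p$.

The limiting variance can nevertheless be very large. For $\partial_1^p$ applied to $x_1^p/p!$, it is $(6+4\sqrt2)^p$ up to polynomial factors. At the order $p=8$ used in the experiments of [4], it exceeds $10^7$ (Section 5). We ask how small it can be made while the directions remain shared.

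The closest earlier results concern trace and norm estimation. Wimmer, Wu and Zhang [19] found the optimal linear nonadaptive trace estimator for matrices. For probes with a separate vector in each tensor slot, the variances of standard estimators grow exponentially with the order [14, 3]. In that model, Meyer, Swartworth and Woodruff [15] proved exponential lower bounds for well-conditioned algorithms, without matching exponents. Our adaptive lower bound uses a Gaussian tensor with a planted spike, as theirs does. We need no conditioning assumption, which matters here because difference stencils are ill-conditioned. Sampling before the target is chosen is also the principle of classical shadows [10].

We prove the following, with errors measured against Frobenius norms and with directions independent of the operator.

- **Optimal variance.** For even $p$, the minimax variance of unbiased estimators with $K$ nonadaptive directions tends to $\binom p{p/2}/K$ as $d\to\infty$, over complex-valued analytic functions. A modification of the RSSE attains this value as $\sigma\to0$. It has no bias for any $\sigma$ below the radius of analyticity.
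- **Nonadaptive complexity.** For $d\ge p^2$, constant accuracy needs $\Theta(2^p/\sqrt p)$ nonadaptive directions, even for biased nonlinear estimators.
- **Adaptive complexity.** For $d\ge p^2$ and exact directional derivatives, adaptivity lowers this number to $e^{p/e}p^{O(1)}$. Every adaptive method needs $\Omega(e^{p/e}/p^2)$ directions.

We count directions, not arithmetic. The lower bounds for operators do not apply when sampling is tailored to one known operator (Remark 3.1). Both upper bounds rest on an inequality of Lieb and Solovej [12]. The main new ingredients are a sharp spectral gap for the adaptive sampler and a fractional moment bound for spans of tensor powers.

Section 2 fixes the model and the tools, and Section 3 describes the two estimators. Section 4 states and proves the bounds. Section 5 compares the constants with those of the RSSE, and Section 6 concludes.

## 2. Preliminaries

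### 2.1. Notation

Throughout, $p,d\ge2$, and inner products are linear in the first argument. Let $\mathcal S_j$ be the space of symmetric tensors in $(\mathbb C^d)^{\otimes j}$, with the Frobenius norm. We identify $T\in\mathcal S_j$ with the form $T(z)=\langle T,\bar z^{\otimes j}\rangle$. Let $\mu$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb C^d$. For real $s\ge0$, put
$$D_s=\frac{\Gamma(d+s)}{\Gamma(d)\Gamma(s+1)},$$
so that $D_j=\dim\mathcal S_j$. We use the standard identities
$$\int T\bar A\,d\mu=\frac{\langle T,A\rangle}{D_j}\quad(T,A\in\mathcal S_j),\qquad \int|z_1|^{2s}d\mu=\frac1{D_s},\qquad \mu(|z_1|^2\ge t)=(1-t)^{d-1}.\tag{2.1}$$
A standard complex Gaussian vector $g$ has $\mathbb E|g_i|^2=1$ and $\mathbb E|g|^{2j}=j!D_j$.

Two quantities govern the results:
$$c_{p,d}=\frac{D_{p/2}^2}{D_p},\qquad \Lambda=\Lambda_{p,d}=\bigl(1-D_p^{-1/p}\bigr)^{-d}.$$
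As $d\to\infty$, $c_{p,d}$ tends to $c_p=p!/\Gamma(p/2+1)^2$. This is of order $2^p/\sqrt p$, and equals $\binom p{p/2}$ for even $p$.

**Lemma 2.1.** *In every dimension,*
$$c_{p,d}\le c_p,\qquad \Lambda\le6p\max_{1\le s\le p}D_sD_p^{-s/p},\qquad \Lambda\le17p^{3/2}e^{p/e},$$
*where $s$ ranges over integers. If $d\ge p^2$, then $c_{p,d}\ge e^{-1/2}c_p$ and $\Lambda\ge e^{p/e-1}$.*

*Proof.* Log-convexity of $\Gamma$ gives $\Gamma(d+p/2)^2\le\Gamma(d)\Gamma(d+p)$ and $\Gamma(d+p/2)\ge d^{p/2}\Gamma(d)$. Also $\Gamma(d+p)\le d^pe^{p^2/(2d)}\Gamma(d)$. The claims about $c_{p,d}$ follow.

Put $\tau=D_p^{-1/p}$ and $b_s=D_s\tau^s$, so that $\Lambda=\sum_{s\ge0}b_s$ and $b_0=b_p=1$. We have $b_s/b_{s-1}=\tau\rho_s$, where $\rho_s=(d+s-1)/s$ is decreasing and $1/\tau$ is the geometric mean of $\rho_1,\dots,\rho_p$. For $s>p$, this gives $\tau\rho_s\le(\rho_2/\rho_1)^{1/p}\le(3/4)^{1/p}$. Hence $\sum_{s>p}b_s\le4p$, and $\Lambda\le6p\max_{1\le s\le p}b_s$.

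For $s\le p$, we have $s!D_s\le(p!D_p)^{s/p}$. Therefore $b_s\le(p!)^{s/p}/s!\le\exp((p!)^{1/p})$. Stirling's bound gives $(p!)^{1/p}\le p/e+1+\frac12\ln p$, which proves the upper bound on $\Lambda$. Finally, $\ln\Lambda\ge d\tau\ge(p/e)\,d/(d+p)$, which is at least $p/e-1$ when $d\ge p^2$. ∎

### 2.2. Sampling designs and derivative estimation

Let $u$ be a complex-valued function, analytic near $x\in\mathbb R^d$, and let $T=\nabla^pu(x)\in\mathcal S_p$. Thus $T(z)$ is the $p$th derivative of $t\mapsto u(x+tz)$ at $0$. Every homogeneous differential operator of order $p$ acts at $x$ as $u\mapsto\langle T,A\rangle$ for some $A\in\mathcal S_p$.

A *design with $K$ directions* uses a random seed to choose $z_1,\dots,z_K\in\mathbb S$. It observes the restriction of $u$ to each complex line $x+\mathbb Cz_k$. It is *nonadaptive* if the directions depend only on the seed, and *adaptive* if they may also depend on earlier observations. **The directions never depend on $A$.** For each $A$, the estimate $Y_A$ is any measurable function of the seed and the observations.

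This model includes the RSSE with $K$ samples, for all $n$ and $\sigma$. It also includes every method that uses $K$ point evaluations chosen independently of $A$.

Let $V(K)$ be the infimum of all $V$ for which some nonadaptive design satisfies
$$\mathbb EY_A=\langle T,A\rangle,\qquad \operatorname{Var}Y_A\le V\|A\|^2\|T\|^2\qquad\text{for all }u,A.$$
Call a design *$\varepsilon$-accurate* if
$$\mathbb P\bigl(|Y_A-\langle T,A\rangle|\le\varepsilon\|A\|\|T\|\bigr)\ge0.9\qquad\text{for each }u\text{ and each }A.$$
Let $K_{\rm na}$ and $K_{\rm ad}$ be the least numbers of directions of a $0.1$-accurate nonadaptive and adaptive design, respectively. Let $K_{\rm F}$ be the least number with which an adaptive design estimates $\|T\|$ to relative error $0.1$ with probability at least $0.9$, for each $u$.

### 2.3. Hermite polynomials and the Lieb–Solovej inequality

The complex Hermite polynomials [11] are defined by
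$$\exp(s\cdot z+t\cdot\bar z-s\cdot t)=\sum_{\alpha,\beta}H_{\alpha,\beta}(z)\frac{s^\alpha t^\beta}{\alpha!\beta!}.$$
They form an orthogonal basis of $L^2$ of the standard complex Gaussian measure, and $H_{\alpha,0}(z)=z^\alpha$. If $|v_1|^2+|v_2|^2=1$, the generating function gives
$$\mathbb E\,H_{\alpha,\beta}(v_1z+v_2g)=v_1^{|\alpha|}\,\bar v_1^{|\beta|}H_{\alpha,\beta}(z).\tag{2.2}$$

The only deep result that we cite is [12, Theorem 2.1], in the following special case.

**Theorem 2.2 (Lieb–Solovej).** *If $H\in\mathcal S_p$, $\|H\|=1$, and $f:[0,1]\to\mathbb R$ is concave, then $\int f(|H|^2)\,d\mu\ge\int f(|z_1|^{2p})\,d\mu$.*

Take $f(t)=\sqrt t$ and $f(t)=\min(t,1/D_p)$, and use (2.1). For every $H\in\mathcal S_p$, with $\eta^2=\int|H|^2d\mu$, this yields
$$\int|H|\,d\mu\ge\frac{\|H\|}{D_{p/2}},\tag{2.3}$$
$$\int\min(|H|^2,\eta^2)\,d\mu\ge\eta^2\,\mu\bigl(|z_1|^2\ge D_p^{-1/p}\bigr)\ge\frac{\eta^2}{\Lambda}.\tag{2.4}$$

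## 3. Method

### 3.1. Bounded weights

By (2.3), the functional $H\mapsto\langle H,A\rangle$ on $\mathcal S_p\subset L^1(\mu)$ has norm at most $D_{p/2}\|A\|$. The Hahn–Banach theorem gives a weight $w_A$ with
$$\|w_A\|_\infty\le D_{p/2}\|A\|,\qquad\int w_AH\,d\mu=\langle H,A\rangle\quad(H\in\mathcal S_p).\tag{3.1}$$
Replacing $w_A(z)$ by the average of $e^{ip\theta}w_A(e^{i\theta}z)$ over $\theta$, we may assume that $w_A(e^{i\theta}z)=e^{-ip\theta}w_A(z)$.

The weight is explicit for $\partial^\alpha$, where $A(z)=z^\alpha$, and for $\Delta^k$, where $A(z)=(z^\top z)^k$:
$$w_A(z)=\frac{\|A\|^2}{\int|A|\,d\mu}\,\frac{\overline{A(z)}}{|A(z)|}.$$
Indeed, $H\mapsto\int w_AH\,d\mu$ is then a multiple of $\langle H,A\rangle$. This follows from coordinatewise phase symmetry in the first case and from real orthogonal symmetry in the second. Taking $H=A$ shows that the multiple is one, and (2.3) gives the bound in (3.1).

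We combine $w_A$ with the circle average of [13, 4]. For $z\sim\mu$, $n\ge p$ and $\sigma_j=\sigma e^{2\pi ij/n}$, set
$$\mathcal E_A=w_A(z)\,\frac{p!}{n}\sum_{j=1}^n\sigma_j^{-p}\bigl(u(x+\sigma_jz)-u(x)\bigr).\tag{3.2}$$
Compared with the RSSE, the direction is complex and the weight is bounded.

**Remark 3.1 (a single known operator).** If $A$ is known in advance, draw $z$ with density $D_p|A|^2/\|A\|^2$ and return $\|A\|^2T(z)/A(z)$. By (2.1), this is unbiased and has second moment $\|A\|^2\|T\|^2$. It is the importance sampling used in direct fidelity estimation [6]. The exponential costs below are therefore costs of sharing the directions.

### 3.2. Adaptive directions

The adaptive method exchanges the roles of $A$ and $T$ in Remark 3.1. For $\lambda>0$, put
$$h^2=\int|T|^2d\mu,\qquad\omega=\lambda+|T|^2,\qquad d\pi_\lambda=\frac{\omega\,d\mu}{\lambda+h^2}.$$
This is a defensive mixture in the sense of [8]. We sample it by a hit-and-run chain [1].

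For a complex two-dimensional subspace $E$, let $\mu_E$ be the uniform probability measure on $\mathbb S\cap E$. From the state $z$, the chain draws a uniformly random $E$ containing $z$. It determines the binary form $T|_E$ from $p+1$ directions. It then draws the next state with density proportional to $\omega$ with respect to $\mu_E$.

Given $0<\varepsilon\le1$, put $J=\lceil\log_2(2200\Lambda^2)\rceil$ and $N=\lceil10^6(J+4)p\Lambda\varepsilon^{-2}\rceil$. The algorithm has three stages.

1. Observe $T$ at $\lceil10\Lambda\rceil$ independent uniform directions, and set $\lambda_0=2\Lambda\max_k|T(z_k)|^2$. If $\lambda_0=0$, return zero.
2. For $j=0,\dots,J$, generate $N$ states of the chain with $\lambda=\lambda_j=2^{-j}\lambda_0$, starting from a fresh draw of $\mu$. Let $\hat\kappa_j$ be the average of $\lambda_j/\omega$ over these states.
3. Select the first $j$ with $\hat\kappa_j\le3/4$, returning zero if there is none. Using the states $z_k$ of that chain, return
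$$Y_A=D_p\,\frac{\sum_kT(z_k)\overline{A(z_k)}/\omega(z_k)}{\sum_k1/\omega(z_k)}.\tag{3.3}$$

Only formula (3.3) involves $A$. The choice $A=T$ can also be computed from the observations, and it estimates $\|T\|^2$.

## 4. Theoretical properties

**Theorem 4.1 (nonadaptive directions).** *Let $p,d\ge2$ and $K\ge1$. Put $\vartheta_p=1$ for even $p$ and $\vartheta_p=p/(p+1)$ for odd $p$. Then*
$$\vartheta_p\,c_{p,d}\Bigl(\frac1K-\frac1{D_{\lceil p/2\rceil}}\Bigr)\le V(K)\le\frac{c_{p,d}}K,\qquad\frac{c_{p,d}}{600}\le K_{\rm na}\le\lceil1000\,c_{p,d}\rceil.$$
*Moreover, let $u$ be analytic with $|u|\le M$ on the complex ball of radius $r$ about $x$. For $n\ge p$ and $0<\sigma<r$, the estimator (3.2) is unbiased, and*
$$\mathbb E|\mathcal E_A|^2\le c_{p,d}\|A\|^2\Bigl(\|T\|^2+D_p(p!)^2M^2r^{-2p}(\sigma/r)^{2n}\Bigr).\tag{4.1}$$

**Theorem 4.2 (adaptive directions).** *There is an absolute constant $C$ such that, for all $p,d\ge2$, both $K_{\rm ad}$ and $K_{\rm F}$ lie between*
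$$\frac{\Lambda_{p,d}}{10^5p^2}\qquad\text{and}\qquad Cp^4\Lambda_{p,d}.$$
*For $0<\varepsilon\le1$, the algorithm of Section 3.2 is $\varepsilon$-accurate and uses at most $Cp^4\Lambda_{p,d}\,\varepsilon^{-2}$ directions.*

Together with Lemma 2.1, these theorems give the rates in the introduction.

### 4.1. Proof of Theorem 4.1

**(i) Upper bounds.** The variable $w_A(z)T(z)$ is unbiased by (3.1). Its second moment is at most $D_{p/2}^2\|A\|^2\|T\|^2/D_p$. Averaging $K$ copies and applying Chebyshev's inequality give the upper bounds on $V(K)$ and $K_{\rm na}$.

Expand $u(x+z)=\sum_ju_j(z)$ into homogeneous parts. Since $n\ge p$,
$$\mathcal E_A=w_A(z)\Bigl(T(z)+p!\sum_{k\ge1}\sigma^{kn}u_{p+kn}(z)\Bigr).$$
The phase symmetry of $w_A$ gives $\int w_Au_j\,d\mu=0$ for $j\ne p$, so there is no bias. The $u_j$ are orthogonal in $L^2(\mu)$, and $\sum_jr^{2j}\int|u_j|^2d\mu\le M^2$ by Parseval's identity. This proves (4.1).

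**(ii) Test functions.** Fix $1\le m\le p$ and $a\in\mathbb S$. Let $G$ be a standard complex Gaussian element of $\mathcal S_m$, and put
$$R^2=\frac{D_p}{D_{p-m}},\qquad T_0(z)=\langle z,a\rangle^{p-m}G(z),\qquad T_1(z)=T_0(z)+20R\langle z,a\rangle^p.\tag{4.2}$$
We use the functions $u(x+z)=T_i(z)/p!$ and the operator $A=\bar a^{\otimes p}$. Then $\|A\|=1$ and $\langle T,A\rangle=T(a)$. The observation in direction $z_k$ is equivalent to the number $T_i(z_k)$. Since $\mathbb E|G(z)|^2=1$ on $\mathbb S$, (2.1) gives
$$\mathbb E\|T_0\|^2=D_p\int|\langle z,a\rangle|^{2(p-m)}d\mu=R^2.$$

Hence $\|T_0\|\le5R$ with probability at least $0.96$. On this event,
$$|T_0(a)|\le5R,\qquad15R\le|T_1(a)|\le\|T_1\|\le25R.$$
Let $Y$ be a $0.2$-accurate estimate of $T(a)$, or an estimate of $\|T\|$ with relative error $0.2$ and confidence $0.9$. With probability at least $0.86$ in each case, $|Y|\le6R$ under $T_0$ and $|Y|\ge10R$ under $T_1$. Writing $\mathbb P_i$ for the law under $T_i$, we obtain
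$$\mathbb P_0(|Y|<9R)-\mathbb P_1(|Y|<9R)\ge0.72.\tag{4.3}$$

**(iii) Lower bounds.** Consider a nonadaptive design, and take $m=\lceil p/2\rceil$. Let $P$ be the orthogonal projection onto the span of $\bar z_1^{\otimes m},\dots,\bar z_K^{\otimes m}$. Under $T_0$, the observations are determined by the seed and $PG$. By (2.1), the $\mu$-average of $\|P\bar a^{\otimes m}\|^2$ is at most $K/D_m$. Since $P$ does not depend on $a$, we can fix $a$ with
$$\mathbb E\|P\bar a^{\otimes m}\|^2\le K/D_m.$$

Suppose that $Y=Y_A$ is unbiased with variance constant $V$. Its target is $T_0(a)=G(a)$. Given the seed and $PG$, the conditional mean of $G(a)$ is $(PG)(a)$. Therefore
$$1=\mathbb E\bigl[Y\overline{G(a)}\bigr]=\mathbb E\bigl[Y\overline{(PG)(a)}\bigr]\le(1+VR^2)^{1/2}(K/D_m)^{1/2},$$
that is,
$$V\ge\frac{D_mD_{p-m}}{D_p}\Bigl(\frac1K-\frac1{D_m}\Bigr).\tag{4.4}$$

Suppose instead that the design is $0.2$-accurate. Passing from $T_0$ to $T_1$ shifts $PG$ by $20RP\bar a^{\otimes m}$. A shift of a standard complex Gaussian by $v$ has relative entropy $\|v\|^2$. Pinsker's inequality and (4.3) give
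$$0.72\le20R\sqrt{K/(2D_m)},\qquad\text{so}\qquad K\ge\frac{D_mD_{p-m}}{400D_p}.$$

It remains to check that $D_mD_{p-m}\ge\vartheta_pD_{p/2}^2$. This is an equality for even $p$. For $p=2k+1$, it follows from the log-convexity inequalities
$$\Gamma(d+k+\tfrac12)^2\le\Gamma(d+k)\Gamma(d+k+1),\qquad\Gamma(k+1)^2\le\Gamma(k+\tfrac12)\Gamma(k+\tfrac32).$$
Since $\vartheta_p\ge3/4$, the theorem follows. ∎

**Remark 4.3 (pure partial derivatives are already this hard).** Suppose that only $\partial_1^p,\dots,\partial_d^p$ must be estimated. Take $T(z)=z_i^{p-m}\sum_jy_jz_j^m$, with $y$ standard complex Gaussian. Then $\partial_i^pu(x)=y_i$ and $\mathbb E\|T\|^2=1+(d-1)/\binom pm$. The observations are determined by the seed and a projection $Py$ of rank at most $K$, where $P$ does not depend on $i$. Some $i$ has $\mathbb EP_{ii}\le K/d$, and the argument for (4.4) gives
$$V\ge\frac{d/K-1}{1+(d-1)/\binom pm}\longrightarrow\frac1K\binom pm\qquad(d\to\infty).$$

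### 4.2. Proof of the lower bound in Theorem 4.2

Adaptive directions could learn the factor $\langle z,a\rangle^{p-m}$ in (4.2). We therefore take $m=p$, so that $T_0$ does not depend on $a$. A first moment bound on the projection of the spike is then useless, and we need a moment of order about $1/e$.

**(i) A matrix moment bound.** The next lemma is a form of the noncommutative Khintchine inequality with Buchholz's constant [2]. We prove it by integration by parts, following [18].

**Lemma 4.4.** *Let $B_1,\dots,B_d$ be linear maps between two Hilbert spaces of dimension at most $K$, with $\sum B_i^*B_i\preceq\nu I$ and $\sum B_iB_i^*\preceq\nu I$. For standard complex Gaussian $g$ and $X=\sum g_iB_i$, we have $\mathbb E\|X\|_{\rm op}^{2s}\le s!\,\nu^sK$ for every integer $s\ge1$.*

*Proof.* Clearly $\mathbb E\operatorname{tr}XX^*\le\nu K$. For $s\ge2$, the identity $\mathbb E[g_iF]=\mathbb E[\partial F/\partial\bar g_i]$ gives
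$$\mathbb E\operatorname{tr}(XX^*)^s=\sum_{l=0}^{s-1}\mathbb E\sum_i\operatorname{tr}\bigl(B_i(X^*X)^lB_i^*(XX^*)^{s-1-l}\bigr).$$
Let $(\alpha_j,f_j)$ and $(\beta_k,f_k')$ be orthonormal eigensystems of $X^*X$ and $XX^*$. The inner sum equals
$$\sum_{j,k}\alpha_j^l\beta_k^{s-1-l}\sum_i|\langle B_if_j,f_k'\rangle|^2.$$
Since $\alpha^l\beta^{s-1-l}\le\frac l{s-1}\alpha^{s-1}+\frac{s-1-l}{s-1}\beta^{s-1}$, it is at most $\nu\operatorname{tr}(XX^*)^{s-1}$. Induction gives $\mathbb E\operatorname{tr}(XX^*)^s\le s!\nu^sK$. ∎

**(ii) Spans of tensor powers.**

**Lemma 4.5.** *Let $z_1,\dots,z_K\in\mathbb S$ be arbitrary, and let $P_j$ be the orthogonal projection onto $W_j=\operatorname{span}\{z_k^{\otimes j}\}$. For every integer $1\le s\le p$,*
$$\int\|P_pa^{\otimes p}\|^{2s/p}\,d\mu(a)\le\frac{(p+1)K}{D_s}.$$

For $K=1$, the left side equals $1/D_s$. Thus, up to the factor $p+1$, the bound is the sum of $K$ single-direction contributions, however nearly dependent the directions are.

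*Proof.* Let $\nu=1+1/p$, and let $\operatorname{Tr}_l$ denote the partial trace over the last $l$ tensor factors. Define
$$Q_j=\sum_{l\ge0}\nu^{-l}\operatorname{Tr}_lP_{j+l}.$$
Because $W_{j+l}\subset W_j\otimes(\mathbb C^d)^{\otimes l}$, the operator $Q_j$ is supported on $W_j$. It satisfies $Q_j\succeq P_j$ and $\operatorname{tr}Q_j\le(p+1)K$. Inverses of $Q_j$ are taken on $W_j$ and extended by zero.

Let $S_iy=\mathbf e_i\otimes y$, where $\mathbf e_i$ is the $i$th coordinate vector. We claim that
$$Q_{j+1}\preceq I\otimes Q_j,\qquad\sum_iS_i^*Q_{j+1}S_i=\nu(Q_j-P_j)\preceq\nu Q_j.\tag{4.5}$$
The first relation follows by taking partial traces in $P_{j+l+1}\preceq I\otimes P_{j+l}$. In the second, the left side is the partial trace of $Q_{j+1}$ over its first factor. By permutation symmetry, this equals $\sum_{l\ge0}\nu^{-l}\operatorname{Tr}_{l+1}P_{j+l+1}$.

Define $B_{j,i}=Q_{j+1}^{1/2}S_iQ_j^{-1/2}:W_j\to W_{j+1}$. By (4.5),
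$$\sum_iB_{j,i}^*B_{j,i}\preceq\nu I,\qquad\sum_iB_{j,i}B_{j,i}^*=Q_{j+1}^{1/2}(I\otimes Q_j^{-1})Q_{j+1}^{1/2}\preceq I.$$
For a standard complex Gaussian $g$, put $X_j=\sum_ig_iB_{j,i}$ and $y_j=Q_j^{1/2}g^{\otimes j}$. Since $W_{j+1}\subset\mathbb C^d\otimes W_j$,
$$X_jy_j=Q_{j+1}^{1/2}(I\otimes P_j)g^{\otimes(j+1)}=y_{j+1}.$$
Consequently,
$$\|P_pg^{\otimes p}\|\le\|y_p\|\le\|y_s\|\prod_{j=s}^{p-1}\|X_j\|_{\rm op}.$$

We have $\mathbb E\|y_s\|^2=s!\operatorname{tr}Q_s\le s!(p+1)K$. Lemma 4.4 gives $\mathbb E\|X_j\|_{\rm op}^{2s}\le e\,s!K\le s!(p+1)K$. By Hölder's inequality,
$$\mathbb E\|P_pg^{\otimes p}\|^{2s/p}\le\bigl(\mathbb E\|y_s\|^2\bigr)^{s/p}\prod_{j=s}^{p-1}\bigl(\mathbb E\|X_j\|_{\rm op}^{2s}\bigr)^{1/p}\le s!(p+1)K.$$
Dividing by $\mathbb E|g|^{2s}=s!D_s$ completes the proof. ∎

**(iii) Adaptive queries.** Take $m=p$ in (4.2). Then $R^2=D_p$, $T_0=G$, and $T_1=G+v$ with $v=20R\,\bar a^{\otimes p}$. Fix $a$. Let $P^{(k)}$ be the projection onto the span of $\bar z_1^{\otimes p},\dots,\bar z_k^{\otimes p}$. For the analysis, stop the design just before the first query that would make $\|P^{(k)}v\|>1/2$.

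By Gram–Schmidt, each query is either redundant or equivalent to revealing $\langle T,f\rangle$. Here $f\in\mathcal S_p$ is a unit vector determined by the past and orthogonal to the earlier such vectors. Given the past, the answer is complex Gaussian with variance one. Its mean is $0$ under $\mathbb P_0$ and $\langle v,f\rangle$ under $\mathbb P_1$.

Before stopping, $\sum|\langle v,f\rangle|^2\le1/4$. By the chain rule, the stopped transcripts have relative entropy at most $1/4$, hence total variation distance less than $0.36$. Splitting the event in (4.3) according to whether the design stops gives
$$0.72\le0.36+\mathbb P_0\bigl(\|P^{(K)}v\|>1/2\bigr).$$

Under $\mathbb P_0$, the directions are independent of $a$. Average over $a\sim\mu$, and apply Markov's inequality and Lemma 4.5. For $1\le s\le p$,
$$\frac13\le\mathbb E_0\int\bigl(1600D_p\|P^{(K)}\bar a^{\otimes p}\|^2\bigr)^{s/p}d\mu(a)\le\frac{1600(p+1)K}{D_sD_p^{-s/p}}.$$
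Choosing $s$ as in Lemma 2.1 gives $K\ge\Lambda/(28800\,p(p+1))$. Since (4.3) covers both estimation problems, this bounds both $K_{\rm ad}$ and $K_{\rm F}$. ∎

### 4.3. Proof of the upper bound in Theorem 4.2

**(i) A local-to-global inequality.** The following lemma is an $L^2$ analogue of low-degree testing along lines [16]. Below, $E$ is a uniformly random complex two-dimensional subspace.

**Lemma 4.6.** *Let $q\ge0$ be an integer, and let $F\in L^2(\mu)$ satisfy $F(e^{i\theta}z)=e^{iq\theta}F(z)$. Then*
$$\min_{H\in\mathcal S_q}\int|F-H|^2d\mu\le(q+2)\,\mathbb E\min_{H\in\mathcal S_q}\int|F-H|^2d\mu_E.$$

*Proof.* Extend $F$ homogeneously with degree $q$. Let $g,g'$ be independent standard complex Gaussian vectors. Define $f(v)=F(v_1g+v_2g')$ on the unit sphere of $\mathbb C^2$, equipped with its uniform measure. Let $\Pi$ be the orthogonal projection onto binary forms of degree $q$. Its kernel is $(q+1)\langle v,v'\rangle^q$.

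The law of $(g,g')$ is invariant under $U(2)$. Hence $\mathbb E\|f\|_2^2=\mathbb E|F(g)|^2$ and, with $v$ uniform,
$$\mathbb E\|\Pi f\|_2^2=\mathbb E\bigl[\Pi f(1,0)\overline{f(1,0)}\bigr]=(q+1)\,\mathbb E\bigl[\bar v_1^{\,q}F(v_1g+v_2g')\overline{F(g)}\bigr].$$
By phase symmetry, $F=\sum_{b\ge0}F_b$, where $F_b$ is a combination of the $H_{\alpha,\beta}$ with $|\alpha|=q+b$ and $|\beta|=b$. Thus $F_0\in\mathcal S_q$. Since $|v_1|^2$ is uniform on $[0,1]$, (2.2) gives
$$\mathbb E\|\Pi f\|_2^2=\sum_b\frac{q+1}{q+b+1}\,\mathbb E|F_b(g)|^2.$$
Therefore
$$\mathbb E\|f-\Pi f\|_2^2\ge\frac{\mathbb E|F(g)-F_0(g)|^2}{q+2}=\frac{\mathbb E|g|^{2q}}{q+2}\int|F-F_0|^2d\mu.$$

For the reverse bound, let $E=\operatorname{span}(g,g')$, and let $H_E$ be the best approximation to $F$ in $L^2(\mu_E)$ by a form of degree $q$. The function $v\mapsto H_E(v_1g+v_2g')$ is a binary form. Using $U(2)$ invariance again,
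$$\mathbb E\|f-\Pi f\|_2^2\le\mathbb E|F(g)-H_E(g)|^2=\mathbb E|g|^{2q}\;\mathbb E\int|F-H_E|^2d\mu_E.$$
The last equality holds because $|g|$ is independent of $(g/|g|,E)$, and $g/|g|$ has conditional law $\mu_E$ given $E$. Comparing the two bounds proves the lemma. ∎

**(ii) The spectral gap.** The chain of Section 3.2 alternates between the two conditional laws of a joint distribution of $(z,E)$ whose first marginal is $\pi_\lambda$. Its transition operator $\mathsf M$ is therefore self-adjoint and positive semidefinite on $L^2(\pi_\lambda)$, and
$$\langle(I-\mathsf M)\phi,\phi\rangle_{\pi_\lambda}=\frac{\mathcal D(\phi)}{\lambda+h^2},\qquad\mathcal D(\phi)=\mathbb E\min_{c\in\mathbb C}\int|\phi-c|^2\omega\,d\mu_E.$$
The operator $\mathsf M$ preserves the *phase-invariant* functions, meaning those with $\phi(e^{i\theta}z)=\phi(z)$.

**Lemma 4.7.** *If $\lambda\ge h^2$, then $\mathsf M$ has spectral gap at least $1/(17p\Lambda)$ on phase-invariant functions.*

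*Proof.* Subtract a constant from $\phi$ so that $\int\phi\,d\mu=0$, assume $\phi\ne0$, and write $\mathcal D=\mathcal D(\phi)$. It suffices to show that $\int|\phi|^2\omega\,d\mu\le17p\Lambda\mathcal D$. Lemma 4.6 with $q=0$ gives
$$\lambda\int|\phi|^2d\mu\le2\mathcal D.\tag{4.6}$$
Put $t^2=2\Lambda\int|\phi|^2d\mu$ and $\psi=(|\phi|-t)_+$. Then $\mu(\psi\ne0)\le1/(2\Lambda)$. Also $\mathcal D(\psi)\le\mathcal D$, because $\psi$ is a 1-Lipschitz function of $\phi$.

Let $F=\psi T$, and let $H$ be its orthogonal projection onto $\mathcal S_p$ in $L^2(\mu)$. On each $E$, the constant multiples of $T$ are admissible approximations to $F$. Lemma 4.6 with $q=p$ thus gives
$$\zeta^2:=\int|F-H|^2d\mu\le(p+2)\mathcal D.$$
Put $\eta^2=\int|H|^2d\mu$. Since $F=0$ where $\psi=0$, inequality (2.4) yields
$$\frac{\eta^2}\Lambda\le\int\min(|H|^2,\eta^2)\,d\mu\le\frac{\eta^2}{2\Lambda}+\zeta^2.$$
Hence $\int|F|^2d\mu=\eta^2+\zeta^2\le3\Lambda(p+2)\mathcal D$.

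Finally, $|\phi|\le\psi+t$, and $t^2h^2\le4\Lambda\mathcal D$ by (4.6) and $h^2\le\lambda$. So
$$\int|\phi|^2\omega\,d\mu\le2\mathcal D+6\Lambda(p+2)\mathcal D+8\Lambda\mathcal D\le17p\Lambda\mathcal D.\qquad∎$$

For a stationary chain with positive semidefinite transition operator and gap $\gamma$, an average of $N$ terms has variance at most $2\operatorname{Var}(\phi)/(N\gamma)$. When $\lambda\ge h^2$, we have $d\mu/d\pi_\lambda\le2$. Thus, for the chain started from $\mu$, the average $\hat\phi$ of a phase-invariant $\phi$ satisfies
$$\mathbb E\Bigl|\hat\phi-\int\phi\,d\pi_\lambda\Bigr|^2\le\frac{68p\Lambda}N\int|\phi|^2d\pi_\lambda.\tag{4.7}$$

**(iii) Accuracy of the algorithm.** The case $T=0$ is trivial, so assume $h>0$. By (2.4),
$$\mu\bigl(|T|^2\ge h^2/(2\Lambda)\bigr)\ge1/(2\Lambda).$$
Hence $\mathbb P(\lambda_0<h^2)\le e^{-5}$. Also $\mathbb E\lambda_0\le22\Lambda^2h^2$. With probability at least $0.98$, therefore, $h^2\le\lambda_0\le2200\Lambda^2h^2$. Condition on such a value of $\lambda_0$. There is then an index $j_*\le J$ with $h^2\le\lambda_{j_*}<2h^2$.

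The stationary mean of $\lambda_j/\omega\in[0,1]$ is $\kappa_j=\lambda_j/(\lambda_j+h^2)$. The function $\phi_j=\lambda_jD_pT\bar A/\omega$ is phase-invariant and has stationary mean $\kappa_j\langle T,A\rangle$. If $\lambda_j\le4h^2$, its stationary second moment is
$$\frac{\lambda_j^2D_p^2}{\lambda_j+h^2}\int\frac{|T|^2}{\omega}|A|^2d\mu\le\lambda_jD_p\|A\|^2\le4\|T\|^2\|A\|^2.$$

Put $\delta=\varepsilon/20$. By (4.7) and a union bound over at most $J+4$ events, the following hold with probability at least $0.97$:

- $|\hat\kappa_j-\kappa_j|\le\delta$ for all $j\le j_*$;
- $|\hat\phi_j-\kappa_j\langle T,A\rangle|\le2\delta\|T\|\|A\|$ for the at most three indices with $h^2\le\lambda_j\le4h^2$.

On this event, $\hat\kappa_{j_*}<2/3+\delta<3/4$, so the selected index satisfies $j\le j_*$. It also has $\kappa_j\le4/5$. Hence $h^2\le\lambda_j\le4h^2$ and $\hat\kappa_j\ge0.45$. Since (3.3) equals $\hat\phi_j/\hat\kappa_j$,
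$$|Y_A-\langle T,A\rangle|\le\frac{3\delta}{0.45}\|T\|\|A\|\le\varepsilon\|T\|\|A\|.$$
Taking $A=T$ shows that $\sqrt{Y_T}$ estimates $\|T\|$ to relative error $\varepsilon$.

Lemma 2.1 gives $J=O(p)$. The number of directions is at most $\lceil10\Lambda\rceil+(J+1)N(p+1)=O(p^4\Lambda\varepsilon^{-2})$. ∎

**Remark 4.8 (real-valued functions).** The functions in [4] are real on $\mathbb R^d$. Restricting to such $u$ and to real $A$ changes our lower bounds only by absolute constants. Write a test tensor as $T=T'+iT''$ with real tensors $T',T''$. Then $\|T\|^2=\|T'\|^2+\|T''\|^2$, and both $T'(z)$ and $T''(z)$ are determined by $T(z)$ and $T(\bar z)$.

Run a real design independently on $T'$ and $T''$, and split $A$ in the same way. This gives a complex design with $4K$ directions and at most twice the variance constant, so (4.4) applies to it. Likewise, medians of a bounded number of runs turn accuracy $0.1$ in the real problem into accuracy $0.2$ in the complex one. This is all that (4.3) requires.

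## 5. Numerical comparison

The values in this section are exact evaluations, rounded for display. Take $u(x)=x_1^p/p!$ at $x=0$ and the operator $\partial_1^p$, so that $\|T\|=\|A\|=1$. For every $n$ and $\sigma$, one RSSE sample equals $H_p(\xi)\xi^p/p!$. Here $\xi$ is a real standard Gaussian and $H_p$ is the probabilists' Hermite polynomial. The identities
$$H_p^2=\sum_{j=0}^pj!\binom pj^2H_{2p-2j},\qquad\mathbb E\bigl[H_{2p-2j}(\xi)\,\xi^{2p}\bigr]=\frac{(2p)!}{2^jj!}$$
show that its variance is
$$\binom{2p}p\sum_{j=0}^p\binom pj^22^{-j}-1.$$
The sum lies between $(1+2^{-1/2})^{2p}/(p+1)$ and $(1+2^{-1/2})^{2p}$. This gives the growth rate $(6+4\sqrt2)^p$.

| Order $p$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| RSSE variance on this example | 18.5 | 1403 | $1.30\times10^5$ | $1.34\times10^7$ |
| Bound for (3.2) as $\sigma\to0$, for all $d$ and all $\lVert T\rVert=\lVert A\rVert=1$ | 2 | 6 | 20 | 70 |

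Both estimators use $n$ evaluations per direction. For real-valued $u$, the RSSE can save about half of them by conjugate symmetry. By Theorem 4.1, no unbiased nonadaptive design can improve the second row uniformly in the dimension, over complex-valued analytic functions.

## 6. Conclusion

When directions are shared among all operators of order $p$ and errors are measured in Frobenius norms, exponential dependence on $p$ is unavoidable in high dimension. For $d\ge p^2$, the optimal base is $2$ for directions drawn in advance and $e^{1/e}$ for adaptive directions. The RSSE has base at least $6+4\sqrt2$ in its variance. Complex directions and bounded weights remove its bias and reach the nonadaptive optimum.

We have not determined the polynomial factor in the adaptive complexity, or the exact variance constant for odd orders or real-valued functions. The adaptive algorithm is analyzed only for exact directional derivatives.
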